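# Supervised clustering over a graph of bounded degree from connectivity alone, in polynomial time

Claude

*Autonomous unpublished manuscript*

## Summary

We study linear regression in which the coefficients are constant on each of at most $K$ connected groups of nodes of a given graph, with no limit on the number of edges between groups. The statistical price of exhaustive search is $H_K$, the logarithm of the number of such groupings. Existing polynomial-time methods for general graphs pay for the size of the group boundaries, which can be exponentially larger. We show that, on every connected graph of bounded degree, a polynomial-time estimator attains squared error $\sigma^2H_K/n$ up to logarithmic factors, and that this is the minimax rate up to logarithmic factors. The upper bound assumes well-conditioned Gaussian predictors, polynomially bounded coefficients, and a sample size $n$ exceeding $H_K$ by a polylogarithmic factor. The main step is a structure theorem: every connected grouping can be assembled from $O(H_K\log^7p)$ members of one efficiently computable list of node sets, where $p$ is the number of nodes. Graphs of unbounded degree are not covered, and the running time is a polynomial of very high degree.

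*Some key words:* Connected partition; Graph minor; Greedy algorithm; Homogeneity pursuit; Minimax rate.

## 1. Introduction

Shen et al. (2012) proposed to estimate groups of equal regression coefficients with the help of a graph on the predictors. Their theory links the graph to the truth through one hypothesis, that each true group is connected. The graph enters their bound for the global minimizer through a count of groupings, which they evaluate for a chain. This leaves a basic question. How much is the knowledge that groups are connected worth on a given graph, and can an efficient method collect that value?

For exhaustive search, model selection theory charges the logarithm of the number of candidates (Birgé & Massart, 2001). Connected groupings are also the parameter space in Bayesian spatial clustering (Luo et al., 2021) and in recent work on panel data (Arora & Wagle, 2026). Methods that use no graph include those of Ke et al. (2015) and Wang et al. (2022).

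The polynomial-time theory for general graphs uses a different measure, the number $s$ of edges joining different groups. Xu & Fan (2021) obtain recovery from order $s\log p$ Gaussian observations by graph cuts, and Xu et al. (2020) use spanning trees. For denoising, Padilla et al. (2018) order the nodes by depth-first search, and Fan & Guan (2018) weight the boundary edges by effective resistance. These measures can be far from the count. A ladder with $p$ nodes has $O(p^2)$ groupings into two connected sets, yet one of them has a boundary of size $p/2$, up to a constant factor even after weighting.

This article closes the gap, up to logarithmic factors, on all connected graphs of bounded degree and for well-conditioned Gaussian designs. The reason is combinatorial. Along a long boundary, either the groups can be rearranged in exponentially many ways, or the boundary runs through pieces that have few connections to the rest of the graph and in which the grouping is forced. The forced pieces can be listed before seeing any data. To our knowledge, no polynomial-time estimator was previously known to be nearly minimax for connected groupings on every such graph.

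Decomposing a graph into pieces with small boundary is familiar from kernelization (Bodlaender et al., 2016). What is new here is that the number of pieces is bounded through the number of connected groupings. The proof uses heavy paths (Sleator & Tarjan, 1983), spanning trees with many leaves (Kleitman & West, 1991), and a variant of the basis exchange theorem of Greene (1973). The estimator is a greedy method in the spirit of Barron et al. (2008).

## 2. Proposed method

### 2.1. Setting

Let $G=(V,\mathcal E)$ be a connected graph with $p\ge2$ nodes and maximum degree at most a fixed $\Delta$. We observe
$$
Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n).
$$
The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. The matrix $\Sigma$ is unknown and has eigenvalues in $[\kappa^{-1},1]$. We assume $\|\beta^0\|_\infty\le R$, and that $\sigma$, $\kappa$ and $R\ge\sigma$ are known. Write $\|\cdot\|$ for the Euclidean norm and $\ell=\log(npR/\sigma)$.

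For $2\le K\le p$, let $\mathcal P_K$ be the set of partitions of $V$ into at most $K$ connected groups, and put
$$
H_K=\log_2|\mathcal P_K|.
$$
Deleting any subset of $K-1$ fixed edges of a spanning tree shows that $H_K\ge K-1$. Let $\mathcal B_K(R)$ be the set of vectors with $\|\beta\|_\infty\le R$ that are constant on the groups of some member of $\mathcal P_K$. Each connected piece of the set of zero coefficients counts as a group.

### 2.2. A dictionary of node sets

The *ports* of a nonempty set $U\subsetneq V$ are its nodes with a neighbour outside $U$. Given a partition of the ports into blocks, a *realization* is a partition of $U$ into connected sets, called *cells*, each containing exactly one block. Put
$$
k_0=2560(\Delta+1),\qquad k=\Delta\{2+2k_0(\Delta+2)\}.
$$
The dictionary $\mathcal D$ consists of:

(a) all intervals in the depth-first preorder of one fixed spanning tree of $G$;

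(b) the cells of one realization, if any exists, for every set $U$ with at most $k$ edges leaving it and every partition of its ports.

A set $U$ in (b) is a union of components of $G$ with at most $k$ edges deleted, so there are polynomially many. Robertson & Seymour (1995) give a polynomial-time algorithm that finds disjoint connected subgraphs containing prescribed blocks of terminals, when the total number of terminals is bounded. Every component of $U$ contains a port, so such subgraphs can be grown into a realization. Hence $\mathcal D$ has polynomial size and is computable in polynomial time, with exponents depending only on $\Delta$.

For a grouping $\mathcal G$, let $m(\mathcal G)$ be the least number of members of $\mathcal D$ that partition $V$ and each lie within a group.

**Theorem 1.** *There is a constant $C$, depending only on $\Delta$, such that for every $K$ and every $\mathcal G\in\mathcal P_K$,*
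$$
m(\mathcal G)\le C H_K\log^7p .
$$

The dictionary does not depend on $K$. Part (a) alone also gives $m(\mathcal G)\le2s+1$ when $s$ edges join different groups.

### 2.3. Algorithm 1: greedy overwriting

Let $\mathcal A$ be the set of integer multiples of $\sigma(np)^{-1/2}$ in $[-R,R]$. Put $q=|\mathcal D||\mathcal A|$, $\Lambda=\log(2pq)$ and $\eta=1/(3\kappa)$.

*Step 1.* Set $\beta^{(0)}=0$.

*Step 2.* For $t=1,\ldots,\lfloor n/(100\Lambda)\rfloor$, consider all $D\in\mathcal D$ and $\alpha\in\mathcal A$. Form a candidate from $\beta^{(t-1)}$ by replacing its $j$th entry with $(1-\eta)\beta_j^{(t-1)}+\eta\alpha$ for each $j\in D$. Let $\beta^{(t)}$ be the candidate with the smallest residual sum of squares.

*Step 3.* Return the iterate $\hat\beta=\beta^{(t)}$ that minimizes $\|Y-X\beta^{(t)}\|^2+8\sigma^2\Lambda t$.

The number of arithmetic operations is polynomial in $n$, $p$ and $R/\sigma$. Neither $K$ nor $H_K$ is needed.

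## 3. Examples

*Example 1.* Let $G$ be outerplanar, for instance a ladder. Connected groups cannot cross in the order of the nodes around the outer face, so $K$ groups form at most $2K-1$ intervals in that order. Thus $H_K=O(K\log p)$, although the boundary can contain order $p$ edges.

*Example 2.* Let $G$ be a square grid. Take two interlocking combs, with one free row between neighbouring teeth. Each inner node of a free row can join either comb, so $H_2$ is of order $p$. By Theorem 3 below, connectivity alone then improves on the unstructured rate $\sigma^2p/n$ by at most a logarithmic factor.

*Example 3.* Let $U$ be a grid with three rows, attached to the rest of the graph at its six end nodes. If each row's two ends form a block, the rows are the only realization, because each cell must meet every column. If only the outer rows need be connected from end to end, there are exponentially many realizations. The same subgraph can therefore be forced or flexible, depending on how the groups are connected far away from it. This dependence is the main difficulty in proving Theorem 1.

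## 4. Theory

In this section $C$ depends only on $\Delta$ and $\kappa$.

**Theorem 2** (Upper bound). *Assume the setting of §2.1. Let $\beta^*$ be any vector with $\|\beta^*\|_\infty\le R$ that is constant on the groups of a grouping $\mathcal G$. If $n\ge Cm(\mathcal G)\ell^2$, then with probability at least $1-2/p$,*
$$
\|\hat\beta-\beta^0\|^2\le C\Big\{\|\beta^*-\beta^0\|^2+\frac{\sigma^2m(\mathcal G)\ell^2}{n}\Big\}.
$$
*In particular, if $\beta^0\in\mathcal B_K(R)$ and $n\ge CH_K\ell^2\log^7p$, then with the same probability*
$$
\|\hat\beta-\beta^0\|^2\le r_n^2=C\,\frac{\sigma^2H_K\,\ell^2\log^7p}{n}. \tag{1}
$$

The first bound allows the groups to be only approximately homogeneous.

For exact recovery, define the true groups as the maximal connected sets on which $\beta^0$ is constant. Let $\gamma_{\min}$ be the smallest nonzero value among the $|\beta_j^0|$ and the $|\beta^0_j-\beta^0_{j'}|$ over edges $(j,j')$.

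**Corollary 1.** *Under the conditions for (1), suppose $2r_n\le\tau<\gamma_{\min}-2r_n$. Merge adjacent nodes whose estimates differ by at most $\tau$, and remove predictors with $|\hat\beta_j|\le\tau$. With probability at least $1-2/p$ this gives the true groups and the true zero set. A least squares refit then equals the oracle estimator.*

**Theorem 3** (Lower bound). *Let $G$ be any connected graph and let $R\ge\sigma p^2$. There is an absolute constant $c>0$ such that every estimator $\tilde\beta$ satisfies*
$$
\sup_{\beta^0\in\mathcal B_K(R)}\operatorname{pr}\Big(\|\tilde\beta-\beta^0\|^2\ge\frac{c\,\sigma^2H_K}{n\log p}\Big)\ge\frac14 .
$$

Thus, in the range of (1) and for $R\ge\sigma p^2$, Algorithm 1 is minimax within a factor $O(\ell^2\log^8p)$. This holds for each graph of bounded degree separately, and for all $K$ with one procedure. We have not optimized the logarithms, and we do not know whether the degree bound can be removed.

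## Appendix

### A.1. Conventions

Fix $\mathcal G\in\mathcal P_K$ with at least two groups, the case of one group being trivial. Write $H=H_K$ and $L=\lceil\log_2p\rceil+1$, and recall that $K\le2H$. In §§A.1–A.6, the symbol $\lesssim$ hides constants depending only on $\Delta$.

We often use the following fact. In a connected graph, disjoint nonempty connected sets can be grown into a partition with one connected part containing each set.

A *rung* is an edge between different groups, and its ends are *boundary nodes*. The *torso* of a group is the graph on its boundary nodes in which two are adjacent if a path in the group joins them with no boundary node in between. Each torso is connected. In each group, fix a minimal subtree of $G$ containing its boundary nodes, and root it.

### A.2. Rails

**Lemma 1.** *These trees have $\lesssim H$ leaves in total, and $\lesssim H$ boundary nodes have torso degree other than two.*

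*Proof.* Groups with at most two boundary nodes contribute at most $2K$; leave them intact. In every other group take the fixed tree, or in every other group take a spanning tree of the torso. Let $Z$ be the set of all leaves, which are boundary nodes. After deleting any leaves, each group still has a nonempty connected subset containing its other boundary nodes.

For $z\in Z$ choose a neighbour $\phi(z)$ in another group. The graph with edges $z\phi(z)$ is three-colourable, so some $Z'\subseteq Z$ has $|Z'|\ge|Z|/3$ and $\phi(Z')\cap Z'=\emptyset$. Move any subset of $Z'$, each node $z$ joining the set containing $\phi(z)$, and grow the sets into a partition. Different subsets give different members of $\mathcal P_K$, so $|Z|\le3H$.

Finally, a connected graph with $v$ nodes of degree other than two has a spanning tree with at least $v/4$ leaves (Bankevich & Karpov, 2012). ∎

Partition each fixed tree into descending paths, always continuing to a child with the largest subtree. Call these paths *rails*. Each ends in a leaf, so there are $\lesssim H$ rails. The *level* of a rail is the number of rails met on the way to it from the root, and is at most $L$. Every descendant of a rail, other than its own nodes, lies on a rail of greater level.

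List the rungs that end on a rail in their order along it, breaking ties arbitrarily. Two consecutive rungs form a *step*. Its *span* is the subpath of the rail between their ends, possibly a single node. Each node lies in at most $\Delta+1$ spans. The steps therefore split into $\Delta+1$ classes, each with pairwise disjoint spans. A step is a *switch* if the far ends of its two rungs lie on different rails.

### A.3. Counting rearrangements

Colour each group red or blue, using both colours. Add a node $s$ adjacent to the roots of the red trees and a node $s'$ adjacent to the roots of the blue trees. A *split* is a pair of disjoint connected sets in this enlarged graph, a red one containing $s$ and a blue one containing $s'$.

Consider a split covering all nodes. Each monochromatic component in $G$ contains a root, so these components form a member of $\mathcal P_K$. Since $G$ is connected, they determine the colouring up to exchanging the colours. Hence at most $2^{H+1}$ splits cover all nodes.

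**Lemma 2.** *Suppose a split contains disjoint connected monochromatic sets, of which $h$ are called hubs and $r$ are called links. Suppose each link lies in $V$ and is adjacent to a red hub and a blue hub. Then $r\le3h+H+7$.*

*Proof.* Contract every hub and link, and make $s$ and $s'$ hubs if they are not already in hubs. Let there be $h_1$ red hubs. Take a minimal connected subset of the red side that contains them.

Join each link in this subset to one adjacent red hub. These edges form a forest, which we extend to a spanning tree of the subset. By minimality every leaf is a hub, so the degrees of the hubs sum to at most $3h_1$. The subset thus contains at most $3h_1$ links.

Do the same for blue. At least $r-3(h+2)$ links are left over, and each can join either side. This gives at least $2^{r-3(h+2)}$ splits covering all nodes. ∎

**Lemma 3.** *There are $\lesssim HL$ switches.*

*Proof.* Colour the groups at random. With probability at least $1/8$, a given switch has a blue span and two red far ends. We can therefore retain a fraction of order $1/L$ of the switches, all of this kind, with disjoint spans, and with a common value $j$ for the greater level of their two far rails.

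Consider the red rails of level $j$ adjacent to a retained span. Independently with probability $1/2$, recolour each one blue and delete its descendants on other rails. What remains of the trees, together with $s$ and $s'$, is a split.

Take as hubs the whole red side and the recoloured rails, so that there are $\lesssim H$ hubs. Each retained span is adjacent to hubs of both colours with probability $1/2$. By Lemma 2, $\lesssim H$ switches were retained. ∎

### A.4. Separating many pairs at once

Fix a colouring of the groups, one level of red rails and one level of blue rails. A *configuration* on these rails consists of two things.

- There are $N$ disjoint subpaths of red rails. The subpath with label $i$ is divided into a part $P_i$ nearer the root and a part $Q_i$ farther from it.
- There are disjoint subpaths of blue rails, called links. Each link has a label $i$ and is adjacent to both $P_i$ and $Q_i$. Each label has at least $w\ge256$ links, of which $256$ lie on one rail.

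Let $N_r$ and $N_b$ be the numbers of red and blue rails used.

**Lemma 4.** *In every configuration: (i) $wN_r\lesssim H$; (ii) if $N_b\le N/(16L)$, then $wN\lesssim HL$.*

*Proof.* Consider splits in which every link lies wholly on one side. Such a split *separates* $i$ if $P_i$ and $Q_i$ lie on opposite sides. If it separates $x$ labels, Lemma 2 gives $(w-6)x\le H+7$. It therefore suffices to separate $N_r$ labels for (i), and $N/(108L)$ labels for (ii).

We first pass to a minor. Enlarge the $P_i$ and $Q_i$ so that they partition the red rails used, and contract each of them. Delete the descendants of those rails on other rails, and contract the rest of the red trees into $s$. The result is a *spider*, that is, a set of disjoint paths attached to $s$.

For each label, select $256$ links on one rail. Partition each rail carrying selected links into subpaths, each containing exactly one selected link and dividing no link. Contract these subpaths, and treat the rest of the blue trees as we treated the red. This gives a blue spider at $s'$, whose other nodes we again call links. Every original link lies within a node of this spider.

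We may *discard* links or labels by contracting their nodes towards the centre of their spider. A split covering the minor lifts to a split of the required kind.

To prove (i), recolour the last node $Q_i$ on each red leg blue. This separates $N_r$ labels.

For (ii), number the links along each blue leg. For each label, take the smallest dyadic interval containing its links. At least $N/L$ labels have intervals of a common length, and such intervals are equal or disjoint. Each label has at least $128$ links in one half of its interval and at least one in the other.

In each interval, choose a *main half* that has this property for at least half of the interval's labels. We retain $N_2\ge N/(2L)$ labels, each with $128$ links in the main half and one link, its *anchor*, in the other half. Discard everything else.

*Case 1: at least $N_2/2$ labels have two adjacent links.* Keep only these $N_1\ge N_2/2$ labels and one adjacent pair of links for each. The pair forms a complete graph on four nodes with $P_i$ and $Q_i$.

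Contract each of these blocks and identify $s$ with $s'$. The two spiders become edge-disjoint spanning trees $A$ and $B$ on the same $N_1+1$ nodes. Their signed incidence vectors, with the central coordinate removed, are two bases of $\mathbb R^{N_1}$. Let $M$ be the matrix whose rows express the vectors of $A$ in the basis $B$. For $I\subseteq A$ and $J\subseteq B$ of equal size, both $(B\setminus J)\cup I$ and $(A\setminus I)\cup J$ are spanning trees if
$$
\det M_{IJ}\,\det (M^{-1})_{JI}\ne0. \tag{A1}
$$

Let $I_0$ contain the second, fourth and subsequent even-numbered edges of each leg of $A$. If $A$ has $v$ legs, then $|I_0|\ge(N_1-v)/2$. Let $J_0$ contain the edges of $B$ not incident to the centre, which omits at most $N_b$ edges.

The matrix $M_{I_0J_0}(M^{-1})_{J_0I_0}$ differs from the identity by a matrix of rank at most $N_b$. It therefore has $\rho\ge|I_0|-N_b$ nonzero eigenvalues, counted with multiplicity. Their product is the sum of its principal minors of order $\rho$, so one such minor is nonzero. By the Cauchy–Binet formula, (A1) holds for some $I\subseteq I_0$ and $J\subseteq J_0$ of size $\rho$.

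Colour the edges of $(A\setminus I)\cup J$ red and those of $(B\setminus J)\cup I$ blue. Edges at the centre keep their colours. Each of the four nodes of a block meets at most one spider edge leaving the block. Give it the colour of that edge, or red if there is none. Since the blocks are complete graphs and both trees are spanning, this is a split.

An edge of $I$ is blue, while the preceding edge on its leg is red. So the label between these two edges is separated. We have separated at least $(N_1-v)/2-N_b$ labels. The construction for (i) separates $v$. Since $N_b\le N_2/8$, one of the two constructions separates at least
$$
(N_1-2N_b)/3\ge N_2/12
$$
labels.

*Case 2: more than $N_2/2$ labels have no two adjacent links.* For each such label, at least $127$ of its links are preceded in the main half by a link with another label. So the main halves contain at least $63N_2$ adjacent pairs with different labels.

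Order the labels so that the order increases outwards along each red leg. In each of these pairs, call the link with the later label the *owner* and the other its *partner*. At least $31N_2$ links are owners. For each label, exclude its link farthest from the anchor half. This leaves at least $30N_2$ owners, and we fix one partner for each. A label has at most $128$ owners, so at least $N_2/9$ labels have at least $16$.

Put each label into a set $S_0$ independently with probability $1/2$. Among $16$ owners of a given label, at least four have a partner with label outside $S_0$, with probability at least $1/3$. This event is independent of whether the given label is in $S_0$. Hence there is a set $S$ of at least $N_2/54$ labels, each having four owners whose partners have labels outside $S$.

Say that two of these owners conflict if they are consecutive on a leg among the links with labels in $S$. The conflict graph has maximum degree two. If the nodes of a graph of maximum degree $d$ are divided into classes of size at least $2d$, then some independent set meets every class (Haxell, 2001). We can therefore choose one owner for each $i\in S$ with no conflicts.

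Recolour the chosen owners and their partners red. These pairs are disjoint, because owners sharing a partner would conflict. Recolour $P_i$ blue for each $i\in S$.

The red side is connected. For $i\in S$, the node $Q_i$ is joined through its red pair to a red node $P_j$ with an earlier label. Every other red node of the red spider retains its parent. Induction along the order connects them all to $s$.

For the blue side, consider one dyadic interval. Its anchor half is entirely blue. Between two successive red pairs lies a blue link with label in $S$, because there are no conflicts. Beyond the outermost red pair lies another, namely the excluded link with the owner's label. A blue link with label $i\in S$ is joined through $P_i$ to its anchor. Thus both ends of the interval are blue, and all its blue links are connected. The blue side is therefore connected.

This split separates every label in $S$. In both cases at least $N_2/54\ge N/(108L)$ labels are separated. ∎

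### A.5. Windows

Call a boundary node *regular* if it has torso degree two, is neither the first nor the last boundary node of its rail, and is not an end of the span of a switch. The torso neighbours of a regular node are the preceding and following boundary nodes on its rail. By Lemmas 1 and 3, there are $\lesssim HL$ irregular boundary nodes.

Call two rails *adjacent* if a rung joins them. A rail with $x$ switches is adjacent to at most $x+1$ rails, so there are $\lesssim HL$ adjacent pairs.

For an ordered adjacent pair $(a,b)$, a *window* is a subpath $W$ of $a$ whose end nodes both have rungs to $b$. Let $E(W)$ be the set of rungs between $W$ and $b$. An *exit* of $W$ is a step of $b$ with exactly one rung in $E(W)$.

The window is *regular* if all ends of rungs in $E(W)$ are regular. In that case every rung meeting $W$ belongs to $E(W)$, since otherwise a switch would involve a rung of $E(W)$. In particular, regular windows for $(a,b)$ and $(a,b')$ are disjoint when $b\ne b'$. Also, no exit of a regular window is a switch, so the other rung of an exit ends on $a$, outside $W$.

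For a regular window, let $Z(W)$ be the set of boundary nodes all of whose rungs are in $E(W)$. Remove all boundary nodes from $G$, and take the components of the remainder whose neighbours all lie in $Z(W)$. Let $U(W)$ be the union of these components and $Z(W)$. Every rung of $E(W)$ has an end in $U(W)$. Windows with disjoint sets $E(W)$ have disjoint sets $U(W)$.

**Lemma 5.** *If a regular window $W$ has at most $k_0$ exits, then at most $k$ edges leave $U(W)$. Every component of the intersection of $U(W)$ with a group contains a port.*

*Proof.* A port $z$ lies in $Z(W)$ and has a rung neighbour or a torso neighbour $z'$ outside $Z(W)$. If $z'$ lies on $a$, then $z$ is an end of $W$. Otherwise $z'$ lies on $b$ and has a rung outside $E(W)$. It also either has a rung in $E(W)$ or is next to $z$ among the boundary nodes of $b$. In both cases $z'$ is an end of the span of an exit. Hence there are at most $2+2k_0(\Delta+2)$ ports.

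A component without a port would be a whole group. This is impossible, because every group contains an irregular boundary node and $U(W)$ contains none. ∎

The components in Lemma 5 realize a partition of the ports. Call $U(W)$ *rigid* if they are its only realization. In that case they all belong to $\mathcal D$.

**Lemma 6.** *A family of disjoint nonrigid sets $U(W)$, as in Lemma 5, has at most $H$ members.*

*Proof.* In any subfamily, substitute a second realization, and assign each new cell to the group of its ports. Every group stays connected. In each altered set some node changes group: otherwise the new cells would refine the old ones and, being equally many, would equal them. So different subfamilies give different members of $\mathcal P_K$. ∎

A window is *good* if it is a single node, or if it is regular, has at most $k_0$ exits, and $U(W)$ is rigid. It is *open* if it is regular and has more than $k_0$ exits. Let $g(a,b)$ be the least number of disjoint good windows whose sets $E(W)$ cover the rungs between $a$ and $b$.

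In such a minimal cover, merge the first window with the second, the third with the fourth, and so on. This gives $\lfloor g(a,b)/2\rfloor$ disjoint windows, none of them good. Let $o(a,b)$ of them be open.

Over all ordered pairs, $\lesssim HL$ of the merged windows are irregular, because each rung belongs to at most two of the sets $E(W)$. At most $2H$ are regular but not open, by Lemma 6 applied once for each orientation of the pairs. With $\mu(a,b)=\min\{o(a,b),o(b,a)\}$, we obtain
$$
\sum\min\{g(a,b),g(b,a)\}\lesssim HL+\sum\mu(a,b), \tag{A2}
$$
where the sums are over unordered adjacent pairs.

### A.6. Proof of Theorem 1

**Lemma 7.** *We have $\sum\mu(a,b)\lesssim HL^7$.*

*Proof.* Colour the groups so that pairs of differently coloured rails carry at least half of the sum. Fix one red level and one blue level whose pairs carry a total $m_0\ge(2L^2)^{-1}\sum\mu(a,b)$. It suffices to show that $m_0\lesssim HL^5$, and we may assume $m_0>0$.

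Let $\lambda(a)$ be the sum of $\mu$ over those of these pairs that contain the rail $a$. After exchanging the colours if necessary, pairs with $a$ red, $b$ blue and $\lambda(a)\le\lambda(b)$ carry at least $m_0/2$. For each such pair choose $\mu(a,b)$ open windows on $a$, and $k_0$ exits of each window. The windows are disjoint. Let their number be $t\ge m_0/2$. We may assume that $t$ is at least $L$ times the number of switches, since otherwise Lemma 3 finishes the proof.

A step is an exit of at most two chosen windows. Hence at least $k_0t/\{2(\Delta+1)\}=1280t$ of the chosen exits have disjoint spans. Call these spans links. At most $k_0\lambda(a)$ links arise from the rail $a$.

Partition each red rail carrying chosen windows into those windows and the gaps between and around them. Make these subpaths the leaves of a balanced binary tree, in order. There are at most $3t$ internal vertices in all these trees. Each represents a subpath divided into two parts.

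The two rungs of a link end in different leaves. Assign the link to their lowest common ancestor, so that it is adjacent to both parts of that vertex.

Call a vertex *heavy* if at least $256$ of its links lie on one blue rail. If the links of a vertex lie on $x$ rails, its subpath contains at least $x-1$ switches. Each switch is contained in at most $L$ vertices. The vertices that are not heavy therefore hold at most $256(3t+t)$ links, and the heavy ones hold at least $t$.

Fix a depth and a dyadic class for the number of links. We obtain $N$ heavy vertices of the same depth, each with between $w$ and $2w$ links, where $w\ge256$ and
$$
Nw\ge m_0/(4L^2).
$$
These vertices and their links form a configuration. Put $\lambda_*=128L^3w$.

Suppose first that $N'\ge N/2$ of the vertices lie on rails with $\lambda(a)\ge\lambda_*$. Their links lie on blue rails with $\lambda(b)\ge\lambda_*$. The number of such rails is at most
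$$
m_0/\lambda_*\le N/(32L)\le N'/(16L).
$$
Lemma 4(ii) gives $wN\lesssim HL$.

Otherwise at least $N/2$ vertices lie on rails with $\lambda(a)<\lambda_*$. Each such rail carries at most $k_0\lambda_*/w\lesssim L^3$ of them, so Lemma 4(i) gives $wN\lesssim HL^3$.

In either case $m_0\lesssim HL^5$. ∎

For each unordered adjacent pair, take the smaller of its two covers by good windows. By (A2) and Lemma 7, there are $\lesssim HL^7$ windows in total. Those with more than one node give disjoint rigid sets $U(W)$. Each of these sets is a union of at most $k$ members of $\mathcal D$, each lying within a group.

Let $F$ consist of the edges leaving these sets and the rungs in $E(W)$ for the single-node windows. Then $|F|\lesssim HL^7$, and every rung is in $F$ or lies inside one of the sets.

Delete $F$ from the spanning tree in part (a) of the dictionary. Each remaining component lies inside one set $U(W)$, or is disjoint from all of them and lies within a group. Every rooted subtree is an interval of the preorder. Cutting the preorder at both ends of the subtree below each deleted edge gives at most $2|F|+1$ intervals, each within a component.

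The intervals outside the sets $U(W)$, together with the cells of those sets, partition $V$. Hence $m(\mathcal G)\lesssim HL^7$. ∎

### A.7. Proofs of Theorem 2 and Corollary 1

Write $m=m(\mathcal G)$, and let $D_1,\ldots,D_m$ be a corresponding partition. Round the entries of $\beta^*$ towards zero on the grid $\mathcal A$. The result $\bar\beta$ is constant on each $D_i$ and satisfies $\|\bar\beta-\beta^*\|^2\le\sigma^2/n$.

The possible $t$th iterates form a nonrandom set of at most $q^t$ vectors, and $\Lambda=O(\ell)$. For each possible iterate $b$, consider $b-\beta^0$, $\bar\beta-b$, and the restrictions of $\bar\beta-b$ to the $D_i$. Include also $\bar\beta-\beta^0$. There are $O(pe^{n/100})$ such vectors $v$.

The inequality $\operatorname{pr}(|\chi_n^2/n-1|>1/2)\le2e^{-n/32}$ shows that, with probability at least $1-1/p$, all of them satisfy
$$
n\|v\|^2/(2\kappa)\le\|Xv\|^2\le3n\|v\|^2/2, \tag{A3}
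$$
and $\|\epsilon\|^2\le3n\sigma^2/2$. A Gaussian union bound, conditional on $X$, shows that with probability at least $1-1/p$ every possible $t$th iterate $b$, for every $t$, satisfies
$$
2\epsilon^{\mathrm T}X(b-\bar\beta)\le\|X(b-\bar\beta)\|^2/4+8\sigma^2\Lambda(t+1). \tag{A4}
$$
We work on both events.

Put $e_t=\|Y-X\beta^{(t)}\|^2-\|Y-X\bar\beta\|^2$ and $v=\bar\beta-\beta^{(t)}$. Let $v_i$ equal $v$ on $D_i$ and zero elsewhere. Each $\beta^{(t)}+\eta v_i$ is a candidate in Step 2. We have
$$
2(Y-X\beta^{(t)})^{\mathrm T}Xv=e_t+\|Xv\|^2,\qquad \sum_i\|Xv_i\|^2\le3\kappa\|Xv\|^2,
$$
the inequality following from (A3). Averaging over these $m$ candidates gives
$$
e_{t+1}\le e_t-\frac\eta m\big(e_t+\|Xv\|^2\big)+\frac{3\kappa\eta^2}{m}\|Xv\|^2=\Big(1-\frac\eta m\Big)e_t .
$$

Since $e_0\le\|Y\|^2\le6npR^2$, we have $e_{t^*}\le\sigma^2$ at $t^*=\lceil3\kappa m\log(6npR^2/\sigma^2)\rceil$. The sample size condition ensures that this iteration is reached.

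Let Step 3 select $\hat t$. Comparison with $t^*$ gives
$$
\|X(\hat\beta-\beta^0)\|^2\le\|X(\bar\beta-\beta^0)\|^2+2\epsilon^{\mathrm T}X(\hat\beta-\bar\beta)+8\sigma^2\Lambda(t^*-\hat t)+\sigma^2 .
$$
By (A4) and the triangle inequality,
$$
\|X(\hat\beta-\beta^0)\|^2\le3\|X(\bar\beta-\beta^0)\|^2+16\sigma^2\Lambda(t^*+1)+2\sigma^2 .
$$
Now (A3) gives the first assertion, and Theorem 1 gives (1).

On the event (1), every coefficient is estimated to within $r_n$ and every difference to within $2r_n$. Corollary 1 follows. ∎

### A.8. Proof of Theorem 3

Number the groups of each member of $\mathcal P_K$, and give each node the number of its group. This yields $2^{H_K}$ distinct vectors, whose mutual distances lie in $[1,p^{3/2}]$.

Consider the $J=O(\log p)$ radii obtained by repeatedly halving $p^{3/2}$ until the result is less than one. Let $N$ be the largest number of our vectors that lie in a ball of one of these radii $r$ and are more than $r/2$ apart. A maximal separated subset is a cover, so repeated covering gives $2^{H_K}\le N^J$. In particular $N\ge2$, and the corresponding radius satisfies $r\ge1/2$.

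Multiply these $N$ vectors by $\delta$, where $\delta^2r^2=\sigma^2\log N/(16n)$. Since $N\le p^p$, their entries are at most $\sigma p^2$, so they belong to $\mathcal B_K(R)$. The Kullback–Leibler divergences between the corresponding laws of $(X,Y)$ are at most $(\log N)/8$.

For $N\ge2$ hypotheses with pairwise divergences at most $D$, every test has success probability at most $\max(0.71,D/\log N)$ under some hypothesis (Birgé, 2005). Hence every estimator has error at least $\delta r/4$ with probability at least $1/4$ under one of our vectors. Since $\log N\ge H_K(\log 2)/J$, the theorem follows. ∎
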